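# Decision Trees with Propositional Operations on Disjoint Attributes: Equivalence in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalence of decision trees can be decided in quadratic time, but decision trees are bad at expressing conjunctions and disjunctions, even of trees that have no attribute in common. We show that this case can be repaired without losing tractable equivalence. A *nested decision tree* may at any place define a new boolean attribute by another nested decision tree, provided that the defining tree and the subtree using it have no attribute in common. Propositional operations on trees with disjoint sets of attributes then have additive cost.

We give a deterministic polynomial-time algorithm for equivalence of two nested decision trees. It extends to comparing a nested decision tree with an arbitrary free BDD or decision-DNNF. Allowing one conjunction without disjointness makes the problem coNP-complete. For a variant with many-valued case distinctions, again on disjoint attributes, we obtain deterministic time $n^{O(\log n)}$.

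## 1 Introduction

A hypothesis in inductive inference is a boolean function of some attributes, and a decision tree is a common way to write it down. Different trees may represent the same hypothesis. Zantema [13] showed that this can be recognized in quadratic time; see [9] for recent uses of such tests. He also showed how restrictive the representation is. The disjunction of two trees may need more nodes than the product of their sizes, and $\bigvee_{i=1}^n(p_i\wedge q_i)$ needs $2^{n+1}-2$ nodes. Propositions, unrestricted BDDs and ensembles avoid this blow-up, but for each of them equivalence is coNP-complete. Can the expensive operations be added to decision trees while keeping equivalence tractable?

In both of Zantema's lower bounds the operands have no attribute in common. We therefore close decision trees under the following construction. If $T$ and $C$ have disjoint sets of attributes, then $T[p:=C]$ is the tree $T$ in which the attribute $p$ is defined to be the outcome of $C$. Definitions and ordinary tests may alternate to any depth, and different branches may group the same attributes in different ways. We call the result a *nested decision tree*.

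Defined attributes are a classical remedy for replication in decision trees [12]. Nested decision trees represent all decision trees and all read-once propositions in linear size. The same holds for trees that mix tests with conjunctions and disjunctions on disjoint attributes, which are used in knowledge compilation [8] and in probabilistic databases [11].

Our main result, Theorem 7, is that **equivalence of nested decision trees can be decided in deterministic polynomial time.** No bound is assumed on the depth of nesting or on the number of occurrences of an attribute.

Randomized polynomial time follows from the method of Blum, Chandra and Wegman [5], whose derandomization for free BDDs is a long-standing problem (see [6]). Deterministic polynomial algorithms are known for ordered BDDs [7], for certain diagrams and circuits that follow a fixed hierarchy of the attributes [3, 10], and for multilinear formulas that read each variable a bounded number of times [1]. Nested decision trees obey none of these restrictions. We know of no earlier deterministic polynomial algorithm even for tests mixed with conjunctions and disjunctions on disjoint attributes. The method of [13], restricting one tree along the paths of the other, would decide implication as well, and implication between nested decision trees is coNP-complete (Proposition 10).

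As an example of the difficulty, take
$$T=(p\vee A)\wedge B,\qquad U=p(B',\,A'\wedge B''),$$
where $A'$ is equivalent to $A$, and $B',B''$ are equivalent to $B$, but all are built differently. It is visible in $T$ that $p$ and the attributes of $A$ matter only through one bit. To see this in $U$ we must compare two parts of $U$ with each other. If such comparisons are made afresh at every step of a recursion, the resulting recurrence is not polynomial.

We make the comparisons pay for themselves. A successful comparison of $B'$ and $B''$ allows one of them to be deleted. Unsuccessful comparisons are also needed, to search for redundant tests. We schedule these from cheap to expensive, in such a way that a single deletion pays for all of them.

All attributes are binary. Nominal input attributes are covered too: replace every $k$-way test on such an attribute by one fixed tree of $k-1$ tests on new binary attributes. Defined attributes must be binary in the main theorem.

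Section 2 contains the definitions. Section 3 shows how a hidden definition is made visible, and Section 4 gives the algorithm. Section 5 treats implication, diagrams with sharing, and many-valued case distinctions.

## 2 Basic definitions

An *instance* $s$ assigns true or false to every attribute. For a boolean function $f$ and a partial assignment $\sigma$ we write $f{\restriction}\sigma$ for the restriction of $f$. We say that $f$ *depends on* $p$ if its two restrictions by $p$ differ.

*Nested decision trees*, or *trees* for short, and their sets of attributes are defined inductively.

- The *leaves* true and false are trees without attributes.
- If $p\notin\mathsf{attr}(T)\cup\mathsf{attr}(U)$, then the *test* $p(T,U)$ is a tree, with attributes $\{p\}\cup\mathsf{attr}(T)\cup\mathsf{attr}(U)$.
- If $p\in\mathsf{attr}(T)$, $\mathsf{attr}(C)\neq\emptyset$ and $\mathsf{attr}(C)\cap\mathsf{attr}(T)=\emptyset$, then the *definition* $T[p:=C]$ is a tree, with attributes $(\mathsf{attr}(T)\setminus\{p\})\cup\mathsf{attr}(C)$.

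A defined attribute is local to its definition and is always renamed to avoid clashes. The value $\phi(T,s)$ of a leaf is its label. The value of $p(T,U)$ is that of $T$ if $s(p)=\mathsf{true}$, and that of $U$ otherwise. Finally,
$$\phi(T[p:=C],s)=\phi(T,\,s[p\mapsto\phi(C,s)]).$$
We write $\simeq$ for equality of the represented functions, and use the notation $g[p:=c]$ for functions as well. A tree *meets* a set $X$ if it has an attribute in $X$. The trees $p(\mathsf{true},\mathsf{false})$ and $p(\mathsf{false},\mathsf{true})$ are the *literals* $p$ and $\neg p$.

For non-leaves $T,U$ with disjoint attributes we have
$$T\wedge U\simeq p(U,\mathsf{false})[p:=T],\qquad T\vee U\simeq p(\mathsf{true},U)[p:=T].$$
Any other connective, such as exclusive or ($\oplus$) or majority, is obtained by writing it as a decision tree and defining its attributes.

Let $\mathsf{size}(T)$ be the number of tests in $T$. The analysis uses the *weight* $|T|$, which is the number of tests minus the number of definitions:
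$$|\mathsf{true}|=|\mathsf{false}|=0,\qquad |p(T,U)|=|T|+|U|+1,\qquad |T[p:=C]|=|T|+|C|-1 .$$
A tree is *trim* if no test has two equal leaves as its branches, and both parts of every definition have at least two attributes. A trim tree with at most one attribute is a leaf or a literal.

**Lemma 1.** *Every tree satisfies $\#\mathsf{attr}(V)\le|V|\le\mathsf{size}(V)$. If $V$ is trim, then*

1. *$\mathsf{size}(V)\le2|V|$;*
2. *$V$ is constant only if it is a leaf;*
3. *if $V=T[p:=C]$, then $|T|^2+|C|^2<|V|^2$.*

*Proof.* The first inequalities follow by induction. Another induction shows that a trim tree has at most $\max(|V|-2,0)$ definitions, which gives (1). Claim (2) is also proved by induction: for a definition, $C$ takes both values independently of the attributes of $T$, so $V$ takes all values that $T$ takes. For (3), both weights are at least 2, and the difference of the two sides is $2(|T|-1)(|C|-1)-1$. □

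Three operations preserve weight and trimness:

- renaming an attribute;
- *flipping* an attribute, that is, exchanging the branches of all tests on it;
- negation, given by negating leaves, $\neg p(T,U)=p(\neg T,\neg U)$ and $\neg(T[p:=C])=(\neg T)[p:=C]$.

Whenever we construct $T[p:=C]$ from trim trees one of which is a literal, we mean the equivalent tree obtained from the other one by these operations. This tree is trim, and the formulas for its attributes and weight remain valid.

**Lemma 2.** *Given $T$ and $\sigma$, one can compute in polynomial time a trim tree $\mathsf{strip}(\sigma,T)\simeq T{\restriction}\sigma$ of weight at most $|T|$, whose attributes are among the unassigned attributes of $T$. Equivalence of a tree with a leaf or a literal can be decided in polynomial time.*

*Proof.* Leaves are unchanged. At a test on an assigned attribute, strip the selected branch. At any other test strip both branches, and drop the test if the results are the same leaf.

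For $T[p:=C]$ first compute $C'=\mathsf{strip}(\sigma,C)$. If $C'$ is a leaf, strip $T$ by $\sigma$ extended with $p\mapsto C'$. Otherwise compute $T'=\mathsf{strip}(\sigma,T)$, and return $T'[p:=C']$ if $p\in\mathsf{attr}(T')$ and $T'$ if not. Every subtree is visited at most once, and the stated properties follow by induction.

By Lemma 1(2), stripping recognizes constant functions. To compare with a literal on $p$, apply this to both restrictions by $p$. □

## 3 Bound sets

A set $X$ of attributes is *bound* in a function $f$ if there are at most two different functions $f{\restriction}\alpha$, where $\alpha$ ranges over the assignments to $X$. Equivalently, $f\simeq g[z:=c]$, where $c$ depends only on attributes in $X$ and $g$ on none of them. A bound set stays bound in every restriction of $f$.

To *switch* the pair $(g,c)$ is to negate $c$ and flip $z$ in $g$. This does not change $f$. If $f$ depends on some attribute of $X$, then $f{\restriction}\alpha\simeq f{\restriction}\alpha'$ exactly when $c(\alpha)=c(\alpha')$. In that case the pair of functions $(g,c)$ is *unique up to switching*.

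The next lemma is due to Ashenhurst [2]. We include a proof.

**Lemma 3.** *Let $P,Q,R$ be disjoint sets, each containing an attribute on which $f$ depends. If $P\cup Q$ and $P\cup R$ are bound in $f$, then*
$$f\simeq g[u:=k_1\circ k_2\circ\ell]$$
*for some $\circ\in\{\wedge,\vee,\oplus\}$, functions $k_1,k_2,\ell$ of $P,Q,R$ respectively, and a function $g$ independent of $P\cup Q\cup R$.*

*Proof.* Let $a(P,Q)$ and $b(P,R)$ be the inner functions of the two bound sets. Some assignment to the attributes outside $P\cup Q$ turns $f$ into $a$ or $\neg a$. Under this assignment $b$ becomes a function $k_1$ of $P$. Hence $a$, and therefore $f$, depends on $P$ only through $k_1$. Replacing $k_1$ by one attribute, we may assume $P=\{x\}$.

Assignments $\alpha$ to $Q$ and $\beta$ to $R$ give unary maps $a_\alpha=a(-,\alpha)$ and $b_\beta=b(-,\beta)$. Since $f$ depends on $x$, both families contain a nonconstant map. After negating $a$ or $b$ if necessary, some $a_{\alpha_0}$ and some $b_{\beta_0}$ are the identity. Suppressing the remaining attributes, we then have
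$$f(x,\alpha,\beta)=f(a_\alpha(x),\alpha_0,\beta)=f(b_\beta(x),\alpha,\beta_0).$$
With $g(u)=f(u,\alpha_0,\beta_0)$ this yields
$$f(x,\alpha,\beta)=g(b_\beta(a_\alpha(x)))=g(a_\alpha(b_\beta(x))).$$
As $g$ depends on $u$, every $a_\alpha$ commutes with every $b_\beta$. Both families contain a map other than the identity, because $f$ depends on $Q$ and on $R$. Among the two constant maps and negation, no two different maps commute. So both families equal $\{\mathrm{id},\theta\}$ for the same $\theta$. The cases $\theta=\mathsf{false}$, $\theta=\mathsf{true}$ and $\theta=\neg$ give $\wedge$, $\vee$ and $\oplus$. □

A test $p(A,B)$ is *redundant* if $A\simeq B$. A tree is *irredundant* if none of its subtrees is a redundant test.

**Lemma 4.** *An irredundant tree depends on all its attributes.*

*Proof.* We use induction. A test $p(A,B)$ depends on $p$, and has $A$ and $B$ as restrictions. In $T[p:=C]$ the tree $C$ is nonconstant, so both restrictions of $T$ by $p$ are restrictions of the whole tree. Moreover $T$ depends on $p$, so $C$ or $\neg C$ is a restriction of the whole tree. □

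We now describe a procedure $\mathsf{split}(V,X)$ for a trim tree $V$ meeting $X$. It either fails or returns a pair $(G,K)$ with $V\simeq G[z:=K]$, for a fresh attribute $z$ named by the caller. It may ask whether two trees are equivalent. In this section we assume that such questions are answered correctly. Combining decompositions of the two branches of a test is an idea used by Bertacco and Damiani [4] for ordered BDDs, where equivalence questions cost nothing. Here the point is that every positive answer that is used lets us discard a tree.

The first applicable case below is used. Failure of a recursive call makes the whole procedure fail.

**S0.** If $\mathsf{attr}(V)\subseteq X$, return $(z,V)$. If $\mathsf{attr}(V)\cap X=\{x\}$, return $(V[x:=z],\,x)$.

Next let $V=p(V_1,V_2)$. At least one branch meets $X$. For each such branch compute $(G_i,K_i)=\mathsf{split}(V_i,X)$, using the same $z$. If there is only one, we describe the case that it is $V_1$; the other case is symmetric.

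**S1.** If $p\notin X$ and only $V_1$ meets $X$, return $(p(G_1,V_2),K_1)$.

**S2.** If $p\notin X$ and both branches meet $X$, *compare* $K_1$ with $K_2$: ask whether $K_1\simeq K_2$, possibly after switching $(G_2,K_2)$. On success return $(p(G_1,G_2),K_1)$.

**S3.** If $p\in X$ and both branches meet $X$, *compare* $G_1$ with $G_2$: ask whether $G_1\simeq G_2$, possibly after switching $(G_2,K_2)$. On success return $(G_1,p(K_1,K_2))$.

**S4.** If $p\in X$ and only $V_1$ meets $X$, *compare* $G_1$ with $V_2$: ask whether $\mathsf{strip}(z\mapsto b,G_1)\simeq V_2$ for some truth value $b$. On success return $(G_1,p(K_1,b))$.

A comparison of $W$ with $W'$ thus consists of at most two equivalence questions. It *succeeds* if one answer is positive and $\mathsf{attr}(W')\subseteq\mathsf{attr}(W)$. Otherwise the procedure fails. The *scale* of the comparison is $\min(|W|,|W'|)$.

Finally let $V=H[w:=D]$, where $w\notin X$, and put
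$$P=\mathsf{attr}(D)\cap X,\qquad Q=\mathsf{attr}(H)\cap X,\qquad R=\mathsf{attr}(D)\setminus X .$$

**S5.** If $P=\emptyset$, compute $(G,K)=\mathsf{split}(H,X)$ and return $(G[w:=D],K)$.

**S6.** If $R=\emptyset$, compute $(G,K)=\mathsf{split}(H,X\cup\{w\})$ and return $(G,K[w:=D])$.

**S7.** If $Q=\emptyset$, compute $(G,K)=\mathsf{split}(D,X)$ and return $(H[w:=G],K)$.

**S8.** Otherwise make the following four calls, with fresh attributes $x,y,r,u$ respectively:
$$\begin{aligned}
(D',K_1)&=\mathsf{split}(D,P),\\
(H',K_2)&=\mathsf{split}(H,Q),\\
(E_1,L)&=\mathsf{split}(D',R),\\
(M,E_2)&=\mathsf{split}(H',\{w,y\}).
\end{aligned}$$
The attributes of $E_1$ are $x,r$ and those of $E_2$ are $w,y$. Write $E_1(A,B)$ for $E_1[x:=A][r:=B]$ and $E_2(A,B)$ for $E_2[w:=A][y:=B]$. A *sign* is either the identity or negation. Check by truth table whether some sign $\varepsilon$ satisfies
$$E_2(E_1(x,r),y)\simeq E_2(E_1(x,\varepsilon y),\varepsilon r).\tag{$*$}$$
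If so, return $\big(M[u:=E_2(z,\varepsilon L)],\ E_1(K_1,\varepsilon K_2)\big)$. If not, fail.

The *gain* of a call on $V$ that returns $(G,K)$ is $\gamma=|V|+1-|G|-|K|$. Our first lemma on $\mathsf{split}$ concerns soundness and cost. It does not assume irredundance.

**Lemma 5.** *Consider a run of $\mathsf{split}(V,X)$, which may return, fail or be interrupted. Let $\Sigma$ be the sum of the scales of its successful comparisons of scale at least 2, including those in recursive calls.*

1. *If it returns $(G,K)$, then both trees are trim, $V\simeq G[z:=K]$, $\mathsf{attr}(K)=\mathsf{attr}(V)\cap X$ and $\mathsf{attr}(G)=(\mathsf{attr}(V)\setminus X)\cup\{z\}$.*
2. *If it returns $(G,K)$, then $\gamma\ge\Sigma/2$, and hence $|G|,|K|\le|V|-\Sigma/2$.*
3. *In all cases $\Sigma/2\le|V|-1$. The two trees of any comparison have total weight at most $|V|$.*
4. *The run takes polynomial time, apart from answering its questions.*

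*Proof.* We prove (1)–(3) together by induction on $|V|$. All recursive calls are on lighter trees. For $D'$ and $H'$ this follows from (2) for the first two calls of S8.

Claim (1) is immediate in S0–S7. The condition $\mathsf{attr}(W')\subseteq\mathsf{attr}(W)$ ensures that no attribute is lost with the discarded tree $W'$. In S8 the four calls give
$$V\simeq M[u:=E_2(E_1(K_1,L),K_2)],$$
and $(*)$ turns this into the returned pair.

For (2), the weight formulas show that the gain of a call equals the sum of the gains of its immediate recursive calls, plus

- $|K_2|-1$ in S2,
- $|G_2|-1$ in S3,
- $|V_2|$ in S4,
- zero in all other cases.

The extra term is nonnegative, and it is at least $t-1\ge t/2$ for a comparison of scale $t\ge2$. So $\gamma\ge\Sigma/2$. The bounds on $|G|$ and $|K|$ follow since both weights are at least 1.

For (3), a returning call has $\Sigma/2\le\gamma\le|V|-1$. In any other call, only the recursive calls contribute to $\Sigma/2$. For a test, each branch that is split contributes at most $|V_i|-1$. For a definition, the calls on $D$ and $D'$ together contribute at most $|D|-1$, because the gain of the first is at most $|D|-|D'|$. Likewise the calls on $H$ and $H'$ contribute at most $|H|-1$. In both cases the total is at most $|V|-1$. The trees compared at a test have weights at most $|V_1|$ and $|V_2|$ by (2).

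For (4), say that a call is *trivial* if S0 applies. Say that it is *narrow* if $V$ has at most two attributes in $X$, or at most one outside $X$. Inspection of the cases shows that narrow calls make only narrow calls, and that the last two calls of S8 are always narrow.

If in S8 only two attributes are in $X$, then its first two calls are trivial. If only one is outside $X$, then its last two calls are trivial. So a narrow call makes at most one nontrivial call for each of the two parts of $V$, on a tree no heavier than that part. By induction a nontrivial narrow call involves at most $2|V|-3$ nontrivial calls in total.

The same count applies to an arbitrary call if we leave out the last two calls of each use of S8. Those are narrow, so altogether there are $O(|V|^2)$ calls. Each handles trees of size $O(|V|)$ by Lemma 1(1). □

The second lemma states completeness for irredundant trees.

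**Lemma 6.** *Let $V$ be a trim irredundant tree meeting $X$. If $X$ is bound in $V$, then $\mathsf{split}(V,X)$ returns a pair of irredundant trees.*

*Proof.* We use induction on $|V|$. By Lemma 4, $V$ and its subtrees depend on all their attributes. We first show that the call returns. For S0 this is clear.

Let $V=p(V_1,V_2)\simeq g[z:=c]$, with $c$ a function of $X$. The branches are restrictions of $V$, so the recursive calls return irredundant trees. This settles S1.

If $p\notin X$, then $V_i\simeq g_i[z:=c]$ for a restriction $g_i$ of $g$. By uniqueness each $K_i$ is equivalent to $c$ or $\neg c$. So S2 receives a positive answer.

If $p\in X$, then $V_i\simeq g[z:=c_i]$ for a restriction $c_i$ of $c$. For a branch meeting $X$, uniqueness shows that $G_i\simeq g$ up to flipping $z$. A branch not meeting $X$ is equivalent to a restriction of $g$ by $z$. So S3 and S4 receive a positive answer.

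In S2–S4 the discarded tree $W'$ is irredundant and is equivalent to $W$ or to a restriction of $W$. Hence $\mathsf{attr}(W')\subseteq\mathsf{attr}(W)$ by Lemma 4, and the comparison succeeds.

Now let $V=H[w:=D]$. In S5 and S6 we use that $D$ takes both values. In S5, different restrictions of $H$ by $X$ therefore give different restrictions of $V$. In S6, the restrictions of $H$ by $X\cup\{w\}$ are exactly the restrictions of $V$ by $X$. In S7, $D$ or $\neg D$ is a restriction of $V$, since $H$ depends on $w$. In all three cases the recursive call is made on a bound set, so it returns.

In S8 both $P\cup Q$ and $P\cup R$ are bound in $V$. Lemma 3 gives $V\simeq g[u:=k_1\circ k_2\circ\ell]$. By uniqueness for $P\cup R$, there is a sign $\delta$ with
$$D\simeq\delta(k_1\circ\ell),\qquad H\simeq g[u:=\delta w\circ k_2].$$
So $P$ is bound in $D$ and $Q$ is bound in $H$, and the first two calls return. Writing $\pm$ for unspecified signs, uniqueness gives
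$$D'\simeq\delta(\pm x\circ\ell),\qquad H'\simeq g[u:=\delta w\circ\pm y].$$
These trees are irredundant by induction, and $R$ and $\{w,y\}$ are bound in them. So the last two calls return, with $E_1\simeq\delta(\pm x\circ\pm r)$ and $E_2\simeq\pm(\delta w\circ\pm y)$. Hence
$$E_2(E_1(x,r),y)\simeq\pm(\pm x\circ\pm r\circ\pm y).$$
Since $\circ$ is commutative and associative, $(*)$ holds when $\varepsilon$ is the composition of the signs of $r$ and $y$.

It remains to check irredundance of the result. Renaming, flipping and negation preserve irredundance. Apart from literals, the only newly built tests are the tests on $p$ in S1–S4, which stand at the root of $G$ or of $K$. If such a test were redundant, then $V$ would not depend on $p$. □

## 4 Deciding equivalence

Lemma 6 needs an irredundant tree, but recognizing a redundant test is itself an equivalence problem. Redundancy also reappears when a tree is restricted. We therefore search for it only as far as we can afford.

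The *scale* of a test $p(A,B)$ is $\min(|A|,|B|)$. To *inspect* the test is to ask whether $A\simeq B$. The *guarded run* of $\mathsf{split}(U,X)$ is the following.

> List the tests of $U$ by increasing scale; they will be inspected in this order, each at most once. Run $\mathsf{split}(U,X)$. Before each comparison, inspect all remaining tests of the list whose scale is at most the scale of that comparison. If $\mathsf{split}$ fails, inspect all remaining tests. As soon as any inspection finds a redundant test, stop everything.

There are three outcomes.

(i) A redundant test $p(A,B)$ of $U$ is found. Let $U'$ be obtained from $U$ by replacing this test by $A$, and then dropping, innermost first, every definition whose defined attribute no longer occurs. Then $U'\simeq U$.

(ii) The procedure $\mathsf{split}$ returns a pair $(G,K)$.

(iii) The procedure $\mathsf{split}$ fails and $U$ is irredundant.

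In the algorithm below, all questions of the guarded run are answered by recursive calls of $\mathsf{equiv}$.

```
equiv(T, U):
   T := strip(∅, T);  U := strip(∅, U);
   if |T| < |U| then exchange T and U;
   if |U| ≤ 1 then return the answer given by Lemma 2;
   if T = p(T1, T2) then
      return equiv(T1, strip(p ↦ true, U)) and equiv(T2, strip(p ↦ false, U));
   let T = F[z := C] and X = attr(C);
   if U does not meet X then return equiv(F, U);
   do the guarded run of split(U, X), with z as the fresh attribute;
   outcome (i):    return equiv(T, U');
   outcome (ii):   if C and K differ on the all-false instance then switch (G, K);
                   if equiv(C, K) then return equiv(F, G)
                   else return equiv(F, G[z := z']) for a fresh z';
   outcome (iii):  return 'NO'
```

A call of $\mathsf{equiv}$ is *proper* if both arguments have weight at least 2 after stripping. Other calls do not recurse.

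**Theorem 7.** *For nested decision trees $T$ and $U$, the algorithm decides whether $T\simeq U$. It makes at most $(|T|\cdot|U|)^4$ proper calls, and it runs in deterministic time polynomial in $\mathsf{size}(T)+\mathsf{size}(U)$.*

We prepare the proof with two lemmas. The first justifies the treatment of outcome (ii).

**Lemma 8.** *Let $C,K$ be nonconstant functions of $X$ that agree on some instance, and let $F,G$ be independent of $X$. If $C\simeq K$, then $F[z:=C]\simeq G[z:=K]$ holds exactly when $F\simeq G$. Otherwise it holds exactly when $F\simeq G[z:=z']$, for a fresh $z'$.*

*Proof.* Write $F_b,G_b$ for the restrictions by $z\mapsto b$. The equivalence holds exactly when $F_b\simeq G_{b'}$ for every pair $(b,b')$ of values taken by $(C,K)$. If $C\simeq K$, these are the two diagonal pairs.

Otherwise both a diagonal and an off-diagonal pair occur. Since $C$ and $K$ are nonconstant, at least three pairs occur. Any three of the four conditions force $F_{\mathsf{true}},F_{\mathsf{false}},G_{\mathsf{true}},G_{\mathsf{false}}$ to be all equivalent. This is also what $F\simeq G[z:=z']$ expresses. □

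The second lemma says that one parameter controls both the cost of a guarded run and the weight it saves.

**Lemma 9.** *Consider a guarded run on a trim tree $U$ of weight $m$. Let $t$ be the largest scale of an inspection or comparison carried out, or $t=0$ if none has scale at least 2. For each question asked, let $\pi$ be the product of the weights of its two trees.*

1. *We have $t\le m/2$, and $\pi\le m^2/4$ for every question.*
2. *Summed over the questions from inspections and comparisons of scale at least 2, we have $\sum\pi^4\le tm^7/2$.*
3. *In outcome (i), $|U'|\le m-t-1$. In outcome (ii), $|G|,|K|\le m-t/2$.*

*Proof.* In every inspection and comparison the two weights add up to at most $m$; for comparisons this is Lemma 5(3). This gives (1). It also gives $\pi\le tm$ for the questions in (2).

The sum of $|A|\cdot|B|$ over all tests $p(A,B)$ of a trim tree $V$ is at most $|V|^2/2$. This follows by induction, using Lemma 1(3) for definitions. So the inspections contribute at most $m^2/2$ to $\sum\pi$.

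By Lemma 5(3), the successful comparisons of scale at least 2 have total scale at most $2m$. At most one comparison is unsuccessful, and its scale is at most $m/2$. A comparison of scale $t'$ asks at most two questions, each with $\pi\le t'm$. So the comparisons contribute at most $5m^2$. Altogether
$$\sum\pi^4\le\Big(\sum\pi\Big)\cdot tm\cdot\Big(\frac{m^2}{4}\Big)^2\le\frac{6}{16}\,tm^7\le\frac{tm^7}{2}.$$

In outcome (i), the redundant test has scale at least that of all earlier inspections. Its scale also exceeds that of all comparisons carried out, since otherwise it would have been inspected before them. So its scale is at least $t$. Replacing $p(A,B)$ by $A$ saves weight $|B|+1\ge t+1$, and dropping definitions does not increase the weight.

In outcome (ii), all comparisons succeeded, and each inspection was triggered by a comparison of at least the same scale. Hence $\Sigma\ge t$, and Lemma 5(2) applies. □

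*Proof of Theorem 7.* Stripping does not increase weights, so we may assume that $T$ and $U$ are trim, with $n=|T|\ge m=|U|$. We use induction on $nm$. The case $m\le1$ is Lemma 2, so let $m\ge2$. By Lemmas 1, 2 and 9, every recursive call has a smaller product of weights. Hence it terminates with the correct answer.

*Correctness.* The case $T=p(T_1,T_2)$ is clear. Let $T=F[z:=C]$; then $C$ is nonconstant by Lemma 1(2). If $U$ does not meet $X$, then $T\simeq U$ means that both restrictions of $F$ by $z$ are equivalent to $U$. This is the same as $F\simeq U$.

Outcome (i) is correct because $U'\simeq U$. In outcome (ii), Lemma 5(1) shows that $K$ is trim and not a leaf, hence nonconstant, and Lemma 8 applies. In outcome (iii), Lemma 6 shows that $X$ is not bound in $U$. Since $X$ is bound in $T$, the trees are not equivalent.

*Number of calls.* Let $N$ be the number of proper calls, including the present one. Let $n_1,n_2$ be the weights of the two parts of $T$. Then
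$$n_1^4+n_2^4\le n^4-1,$$
which for a definition follows from Lemma 1(3). If there is no guarded run, we get $N\le1+(n^4-1)m^4\le(nm)^4$.

Otherwise, by induction and Lemma 9(2), the questions of the guarded run account for at most $tm^7/2$ proper calls. Since $n\ge m$, for $0\le d\le m$ we have
$$n^4(m-d)^4\le n^4m^3(m-d)\le(nm)^4-dm^7 .$$
Combining this with Lemma 9, the three outcomes give
$$\begin{aligned}
\text{(i)}\quad&N\le1+tm^7/2+n^4(m-t-1)^4\le(nm)^4,\\
\text{(ii)}\quad&N\le1+tm^7/2+(n^4-1)(m-t/2)^4\le tm^7/2+n^4(m-t/2)^4\le(nm)^4,\\
\text{(iii)}\quad&N\le1+tm^7/2\le1+m^8/4\le(nm)^4 .
\end{aligned}$$

*Running time.* No argument of any call has weight above $n$. By Lemmas 1(1), 2 and 5(4), the work of one proper call, including the improper calls it makes directly, is polynomial in $n$. Multiplying by $(nm)^4$ completes the proof. □

## 5 Nested trees versus propositions and diagrams

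We first show that Theorem 7 extends neither to implication nor to operands with common attributes, unless P = NP. The reduction is standard; compare the treatment of containment in [7].

**Proposition 10.** *For nested decision trees $T$ and $U$, possibly with common attributes, deciding whether $T\wedge U\simeq\mathsf{false}$ is coNP-complete. So is deciding whether $T$ implies $U$.*

*Proof.* Both problems are clearly in coNP. Given a proposition in conjunctive normal form, replace each occurrence of a variable by an attribute of its own. The result is read-once, so it has a nested decision tree $T$ of linear size.

For each original variable, a decision tree of linear size checks that all its copies are equal. These trees have disjoint attributes, so their conjunction is a nested decision tree $U$ of linear size. The given proposition is unsatisfiable exactly when $T\wedge U\simeq\mathsf{false}$, that is, when $T$ implies $\neg U$. □

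Theorem 7 also cannot be obtained by translating to ordered BDDs, as the usual argument with rows and columns shows.

**Proposition 11.** *For $k\ge2$ the function*
$$p\Big(\bigwedge_{i=1}^k\bigoplus_{j=1}^k q_{ij},\ \bigwedge_{j=1}^k\bigoplus_{i=1}^k q_{ij}\Big)$$
*has a nested decision tree of size $O(k^2)$, while every ordered BDD for it has at least $2^{(k-1)/2}$ nodes.*

*Proof.* Both branches are read-once, which gives the upper bound. Given an order, colour the first $\lfloor k^2/2\rfloor$ attributes $q_{ij}$ red and the others blue. If there is both an entirely red row and an entirely blue row, then all columns contain both colours. Otherwise one colour occurs only in mixed rows, so at least $(k-1)/2$ rows are mixed.

By symmetry assume that $h\ge(k-1)/2$ rows are mixed, and set $p$ to true. Give the entirely red rows odd parity. The $2^h$ choices of parities for the red parts of the mixed rows leave different functions of the blue attributes. Each needs its own node. □

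On the other hand, one of the two arguments may use sharing freely. A *decision-DNNF* is a rooted directed acyclic graph built from

- leaves;
- tests $p(v_1,v_2)$, where $p$ occurs below neither $v_1$ nor $v_2$;
- conjunctions $v_1\wedge v_2$ of nodes with disjoint attributes.

Without conjunctions it is a *free BDD*. The next proof uses the technique of Fortune, Hopcroft and Schmidt [7] of choosing one path to every node.

**Theorem 12.** *Equivalence of a nested decision tree $T$ and a decision-DNNF $B$ can be decided in deterministic polynomial time.*

*Proof.* Working upwards, find a satisfying assignment for every satisfiable node of $B$. Replace the other nodes by false, and remove the nodes that become unreachable.

Working downwards, choose for every node $v$ an assignment $\rho_v$ to all attributes of $T$ and $B$ outside $\mathsf{attr}(v)$, such that $B{\restriction}\rho_v\simeq v$. At the root any assignment will do. For another node, extend the assignment of one of its parents. If the parent is a test, add the value leading to $v$. If it is a conjunction, add a satisfying assignment of the other child. Fill in the remaining values arbitrarily.

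Put $T_v=\mathsf{strip}(\rho_v,T)$, and check that

- $T\simeq T_v$ for the root $v$;
- $T_v\simeq v$ for every leaf $v$;
- $T_v\simeq p(T_{v_1},T_{v_2})$ for every test $v=p(v_1,v_2)$;
- $T_v\simeq T_{v_1}\wedge T_{v_2}$ for every conjunction $v=v_1\wedge v_2$.

Since $\mathsf{attr}(T_v)\subseteq\mathsf{attr}(v)$, all right-hand sides are nested decision trees, and Theorem 7 applies. If $T\simeq B$, then $T_v\simeq v$ for all $v$, so all checks succeed. Conversely, if all checks succeed, then $T_v\simeq v$ by induction from the leaves, and hence $T\simeq B$. □

If $B$ is a free BDD, the check at a test says that the two restrictions of $T_v$ by $p$ are equivalent to $T_{v_1}$ and $T_{v_2}$. Thus comparing a free BDD $B$ with *any* function $f$ reduces to $O(\mathsf{size}(B))$ evaluations of $f$ and comparisons between restrictions of $f$. This remains true if the leaves carry arbitrary values.

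We use this observation for many-valued intermediate results, where Lemma 3 is not available. A *case tree* is one of the following:

- a leaf carrying a positive integer;
- an attribute, having value 1 if true and 2 if false;
- an expression $C\langle E_1,\dots,E_k\rangle$ of case trees, where $C$ has its outputs in $\{1,\dots,k\}$ and has no attribute in common with any $E_i$. Its value is that of $E_i$ when $C$ has value $i$.

The number $k$ is unbounded. Case trees represent both decision trees and ordered BDDs in polynomial size, the latter by one case distinction per level.

**Theorem 13.** *Equivalence of two case trees of length at most $n$ can be decided in deterministic time $n^{O(\log n)}$.*

*Proof.* A *variant* of a case tree $E$ is a function $\lambda\circ(E{\restriction}\sigma)$, given by a partial assignment $\sigma$ and a map $\lambda$ on the outputs. Every case tree has a free BDD of linear size, obtained by redirecting exit $i$ of the diagram of $C$ to the diagram of $E_i$. Hence so does every variant. By the observation above, comparing variants of two different case trees reduces to $O(n)$ comparisons between variants of the *shorter* one.

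It therefore suffices to bound the time $S(n)$ for comparing two variants $(\sigma,\lambda)$ and $(\sigma',\lambda')$ of one tree $C\langle E_1,\dots,E_k\rangle$ of length at most $n$. They induce two variants of each $E_i$. We sort these $2k$ functions into equivalence classes by comparing all pairs. The two variants of the same $E_i$ take one recursive call. A pair from $E_i$ and $E_j$ with $i\ne j$ takes $O(n)$ calls on the shorter tree, which has length at most $n/2$.

Let $\mu(i)$ and $\mu'(i)$ be the classes of the two variants of $E_i$. Since the attributes of $C$ are disjoint from those of the $E_i$, the given variants are equivalent exactly when
$$\mu\circ(C{\restriction}\sigma)\simeq\mu'\circ(C{\restriction}\sigma').$$
This takes one recursive call on $C$.

Leaving aside the calls for pairs with $i\neq j$, every subexpression is visited once. Hence $S(n)\le n^{O(1)}(S(n/2)+1)$, which gives $S(n)=n^{O(\log n)}$. □

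## 6 Conclusions and further research

The two halves of [13] suggest a trade-off between tractable equivalence and cheap propositional operations. For operands with disjoint attributes one can have both: decision trees can be closed under all such operations, and more generally under definitions of boolean attributes on disjoint attribute sets, while equivalence stays in deterministic polynomial time. This holds although implication becomes coNP-complete.

We have not tried to optimize the exponent in Theorem 7, and we do not know whether quadratic time is possible. We also leave open whether the bound for many-valued case trees can be made polynomial. Finally, Theorem 12 allows unrestricted sharing in only one argument, so it does not settle deterministic equivalence of two free BDDs.
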